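# Stratum-Size Thresholds for Efficient Estimation in the Stratified Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how large the strata must be for efficient estimation of the regression parameter in a stratified Cox model with interval-censored data. There are $n$ subjects in strata of size $m$. Each stratum has its own baseline, which may depend arbitrarily on the observed covariates and examination times. Covariates are bounded, hazards are bounded above and below, and examination times are separated and have a bounded density covering the study window. If the cumulative baseline hazards are splines with $q=o(n^{1/2})$ equal pieces, the threshold is $m^*=q\log\{\log n/\log(2q)\}$. No estimator is uniformly root-$n$ consistent when $m/m^*\to0$. The semiparametric information bound is attained when $m/m^*\to\infty$, provided that the linear predictor has a bounded density or $m$ grows as a power of $n$. For baselines of Hölder smoothness $p\ge1$, the bound is attainable if and only if $m/n^{1/(2p)}\to\infty$. The main tool is a residual whose bias, for a linear predictor with bounded density, is doubly exponentially small in the number of subjects per spline piece.

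*Key words:* efficient estimation, incidental parameters, interval censoring, minimax lower bound, splines, stratification

## 1. Introduction

For right-censored data, the partial likelihood removes the baseline hazard from the Cox model. Every centre, family or matched set can therefore have its own baseline, even when the sets are pairs (Holt & Prentice, 1974). This device is not available when event times are known only to lie between examinations. The baseline must then be estimated, and one needs to know how much baseline structure the regression parameter can tolerate.

For a single baseline, Huang (1996), Huang & Wellner (1997) and Zeng *et al.* (2016) studied the efficiency of maximum likelihood. Zhang, Hua & Huang (2010) replaced the baseline by a monotone spline. They proved efficiency when the number of knots is a suitable power of $n$ below $n^{1/2}$, and estimated the information by least squares. Cook *et al.* (2023) treated a stratified model for clustered data. These results do not tell us what is possible when there are many small strata.

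That is an incidental parameter problem in the sense of Neyman & Scott (1948). With a fixed number of nuisance parameters per stratum, maximum likelihood generally needs $m\gg n^{1/2}$, and first-order corrections need $m\gg n^{1/4}$ (Sartori, 2003; Hahn & Newey, 2004). Corrections of higher order reduce the exponent (Dhaene & Jochmans, 2015; Bonhomme *et al.*, 2024). Exact elimination (Bonhomme, 2012) is known for binary responses only with special links (Chamberlain, 2010; Davezies *et al.*, 2023). Dhaene & Weidner (2023) proposed approximate elimination, and Beyhum *et al.* (2026) obtained exponentially small bias for average effects. These works concern a nuisance parameter of fixed dimension in each stratum, whereas a baseline hazard is a function.

In this article we find the threshold for splines of growing dimension and for non-parametric baselines, under conditions (C1)–(C3) of section 4. The baselines may depend on the design, as they may for the stratified partial likelihood. For splines with $q=o(n^{1/2})$ equal pieces, the threshold is
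$$m^*=q\log\frac{\log n}{\log (2q)}. \tag{1}$$
Its sufficiency uses a bounded density for the linear predictor, unless $m$ grows as a power of $n$. Thus $m^*$ has order $\log\log n$ for fixed $q$, and order $q$ when $q$ is a power of $n$. In the latter case any $o(n)$ spline coefficients in total can be eliminated without loss. For baselines of smoothness $p\ge1$, efficient estimation is possible exactly when the number of strata is $o(m^{2p-1})$.

Several ingredients are borrowed. The least-squares weights follow Zhang *et al.* (2010), the use of separate folds follows Newey & Robins (2018), and the discretization is Le Cam's. The fixed-order correction is in the spirit of Robins *et al.* (2008) and Bonhomme *et al.* (2024). The lower bound matches moments, as in Lepski *et al.* (1999). The main new step is a random thinning that turns censored observations into an exact exponential family. From $b$ subjects it gives a bias correction whose *order* is exponential in $b$.

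Section 2 gives the model, section 3 the estimator and section 4 the results. Section 5 discusses their scope. The proofs are in the appendices.

## 2. Model and likelihood

There are $N$ strata of size $m$, and $n=Nm$. A subject has an event time $T$ and a design $X=(Z,U_1,\dots,U_K)$, where $Z\in R^d$ and $U_1<\dots<U_K$ are examination times. The number $K\ge1$ is fixed. We scale time so that examinations fall in $[0,1]$; events may precede this window. The $n$ designs are i.i.d. with unknown law. Given the designs and parameters, the event times are independent, and in stratum $s$ their cumulative hazard is
$$\Lambda(u\mid Z)=\Lambda_s(u)\exp(\theta'Z).$$
For a fixed $L>1$, all baselines belong to
$$\mathcal F=\{\Lambda \text{ Lipschitz on }[0,1]:\ L^{-1}\le\Lambda(0)\le L,\ \ L^{-1}\le d\Lambda/du\le L\ \text{a.e.}\}.$$
We consider two subclasses.

* $\mathcal S_q$ consists of the splines in $\mathcal F$ of fixed order $r\ge2$ (degree at most $r-1$), with simple knots at the multiples of $1/q$.
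* $\mathcal H_p$, $p\ge1$, consists of the members of $\mathcal F$ whose derivative of order $\lceil p\rceil-1$ is Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $L$.

The spline represents $\Lambda$ itself, whereas Zhang *et al.* (2010) use it for $\log\Lambda$.

We observe $X$ and $Y_j=1_{[T>U_j]}$ for $1\le j\le K$. Put $S_j=\exp\{-e^{\theta'Z}\Lambda(U_j)\}$, $Y_0=S_0=1$ and $Y_{K+1}=S_{K+1}=0$. A subject contributes the log-likelihood
$$l(\theta,\Lambda)=\sum_{j=0}^K(Y_j-Y_{j+1})\log(S_j-S_{j+1}).$$

Let $Y$ and $S$ be the vectors with entries indexed by $1\le j\le K$. Let $V=\operatorname{var}(Y\mid X)$, and let $D$ be diagonal with entries $D_j=S_j\log S_j$. A perturbation $\dot S$ of $S$ has score $\dot S'V^{-1}(Y-S)$. Hence the score for $\theta$, minus the score for $\log\Lambda$ in the direction $\xi:[0,1]\to R^d$, is $h(\xi)(Y-S)$, where
$$h(\xi)=\{Z-\xi(U_1),\dots,Z-\xi(U_K)\}DV^{-1}$$
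is a $d\times K$ matrix. The least favourable direction $\xi^*$ minimizes $E\operatorname{tr}\{h(\xi)Vh(\xi)'\}$. Write $h^*=h(\xi^*)$, with columns $h_j^*$. The efficient score is $h^*(Y-S)$, and the information is $I(\theta,\Lambda)=E(h^*Vh^{*\prime})$; see Bickel *et al.* (1993). Set
$$\bar I=N^{-1}\sum_{s=1}^N I(\theta,\Lambda_s).$$

Limits are taken as $n\to\infty$, and $m$ and $q$ may vary with $n$. Let $\Theta_0$ be a closed ball in the interior of the parameter set $\Theta$. For classes $\mathcal F_n\subset\mathcal F$, an *admissible sequence* is a choice, for each $n$, of $(\theta,\Lambda_1,\dots,\Lambda_N)\in\Theta_0\times\mathcal F_n^N$. The choice may be any measurable, possibly randomized, function of the designs. A statement about all admissible sequences is thus a statement about the worst case given the design.

We call $\hat\theta$ *efficient over* $\mathcal F_n$ if, along every admissible sequence,
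$$n^{1/2}(\hat\theta-\theta)=\bar I^{-1}n^{-1/2}\sum_{i=1}^n h_i^*(Y_i-S_i)+o_p(1). \tag{2}$$
Here $i$ indexes subjects, and each term is evaluated at the baseline of that subject's stratum. The benchmark is always the semiparametric bound, even when $q$ is bounded.

## 3. Spline-based estimation with many strata

Suppose that $\Lambda(u)=a'B(u)$ on some interval. Here $B(u)=(1,\bar u,\dots,\bar u^{r-1})'$, and $\bar u\in[0,1]$ is the relative position of $u$ in that interval. A subject examined at $u$ is event-free with probability $e^{-a'w}$, where $w=e^{\theta'Z}B(u)$.

Suppose also that other subjects supply statistics $\mathcal E(v)$ whose means equal $e^{-a'v}$ times a factor free of $v$. If $Y$ is the first subject's indicator, then
$$Y\mathcal E(0)-\mathcal E(w)$$
has mean zero for every $a$.

Theorem 3 in appendix B constructs such statistics from $2J$ subjects and a pilot value $a_0$, up to an error of order $|a-a_0|^{k+1}$. Version (a) has a fixed order $k$. Version (b) has $k$ exponential in $J$. It pairs the subjects, chooses one member of each pair at random, and sums the vectors $w$ of the chosen members who are event-free. Given which pairs contribute, this sum follows an exponential family with exponentially many support points.

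We now define the estimator. Divide each stratum into three folds whose sizes differ by at most one. The folds take the roles *pilot*, *auxiliary* and *main* in three cyclic rotations. Steps S1–S3 are carried out in each rotation. The small constant $c_0$ and the large constant $C_\xi$ depend only on the constants in the model and in (C1)–(C3).

**S1 (pilot fit).** Maximize the log-likelihood of the pilot folds over $\Theta\times\mathcal F^N$. Call the result $(\check\theta,\check\Lambda_1,\dots,\check\Lambda_N)$.

**S2 (least-squares weights).** In stratum $s$, minimize $\sum_i\operatorname{tr}\{h_i(\xi)V_ih_i(\xi)'\}$, evaluated at $(\check\theta,\check\Lambda_s)$. The minimum is over functions $\xi$ bounded by $C_\xi$ and constant on $\lceil\log m\rceil$ equal intervals. Let $\hat h_i$ be the resulting matrix, with columns $\hat h_{ij}$, and let $\check V_i$ be $V_i$ at the pilot values.

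**S3 (residuals).** Given a target size $b^\circ\le m/q$, divide $[0,1]$ into $q'=q\lceil m/(qb^\circ)\rceil$ equal intervals. Put
$$b=m/q'\in[b^\circ/2,b^\circ],\qquad J=\lfloor c_0b\rfloor.$$
A *cell* $\kappa$ is one such interval in one stratum. Each auxiliary subject keeps one examination, chosen uniformly at random. A cell is *usable* if it contains at least $2J$ auxiliary examinations and at most $b/c_0$ main examinations.

For $t\in\Theta$, apply theorem 3 to the first $2J$ auxiliary examinations of each usable cell, with $w=e^{t'Z}B(U)$. Take for $a_0$ the coefficients of the polynomial that interpolates $\check\Lambda_s$ at $r$ equally spaced points of the cell. This gives $\mathcal E_\kappa$. In other cells set $\mathcal E_\kappa=0$.

Each subject is in the main fold exactly once. Using that rotation for subject $i$, define
$$\Psi(t)=\sum_{i,j}\hat h_{ij}\{Y_{ij}\mathcal E_\kappa(0)-\mathcal E_\kappa(w_{ij})\},\qquad \hat I=n^{-1}\sum_i\hat h_i\check V_i\hat h_i',$$
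where $\kappa$ is the cell containing $U_{ij}$ and $w_{ij}=e^{t'Z_i}B(U_{ij})$.

**S4 (discretized Newton steps).** A *run from accuracy $\bar\delta$ to accuracy $\underline\delta$* uses the meshes $\delta_l=2^l\underline\delta$. It starts at the least $l\ge0$ with $\delta_l\ge\bar\delta$ and descends to $l=0$. At each level, round the current value to the nearest $t\in\delta_l\mathbb Z^d$ and replace it by $t+(n\hat I)^{-1}\Psi(t)$. Stop if this is undefined.

Put $\delta^\circ=\max(n^{-1/2},m^{-2})$. Starting from one of the values $\check\theta$, make two runs:

1. from $m^{-1/4}$ to $\delta^\circ$, with $b^\circ=\min(m/q,\log n,m^{1/5})$;
2. from $\delta^\circ$ to $n^{-1/2}$, with $b^\circ=\min(m/q,\log n)$.

The result is $\hat\theta$.

## 4. Asymptotic properties

We use the following conditions.

* (C1) $Z$ is bounded, $\operatorname{var}(Z)$ is non-singular, and $\Theta$ is compact and convex.
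* (C2) There is $\eta>0$ such that $U_{j+1}-U_j\ge\eta$ for $1\le j<K$.
* (C3) Given $Z$, the vector $(U_1,\dots,U_K)$ has a bounded density, and the average of its $K$ marginal densities is bounded away from zero on $[0,1]$. Both bounds are uniform in $Z$.
* (C4) The variable $t'Z$ has a density that is bounded uniformly in $t\in\Theta$.

No smoothness of the design density is required. Condition (C4) is used only for very small strata. It holds if one covariate has a bounded conditional density given the others, and its coefficient does not vanish on $\Theta$.

**Theorem 1**

*Assume* (C1)–(C3). *Suppose that every member of $\mathcal F_n\subset\mathcal F$ is within uniform distance $\epsilon_n=o(n^{-1/2})$ of a piecewise polynomial of fixed order $r\ge2$ on $q$ equal intervals. Suppose that $m/q\to\infty$ and that either*

(a) *$m\ge n^\epsilon$ for some fixed $\epsilon>0$; or*

(b) (C4) *holds and $m\ge C_0\,q\log(\log n/\log m)$, where $C_0$ is a sufficiently large constant determined by the constants in the model and conditions.*

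*Construct $\hat\theta$ with the corresponding version of theorem* 3, *taking $k=\lceil6/\epsilon\rceil$ in case* (a). *Then $\hat\theta$ is efficient over $\mathcal F_n$. Along every admissible sequence, $\hat I-\bar I\to_p0$ and*
$$(n\hat I)^{1/2}(\hat\theta-\theta)\to_d N(0,\mathrm{Id}).$$

The next theorem applies to all estimators and does not need (C4).

**Theorem 2**

*Assume* (C1)–(C3).

(i) *Let $\mathcal F_n=\mathcal S_q$ with $q=o(n^{1/2})$ and $m=o(m^*)$, or let $\mathcal F_n=\mathcal H_p$ with $m=o(n^{1/(2p)})$. For every estimator $\tilde\theta$ and every $H>0$, some admissible sequence satisfies*
$$\liminf_n P(n^{1/2}|\tilde\theta-\theta|\ge H)\ge1/2.$$

(ii) *Let $\mathcal F_n=\mathcal S_q$ with $q\to\infty$, $q=o(n^{1/2})$ and $m=O(q)$, or let $\mathcal F_n=\mathcal H_p$ with $m=O(n^{1/(2p)})$. Then no estimator is efficient over $\mathcal F_n$.*

Together the theorems give the thresholds.

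**Corollary**

*Assume* (C1)–(C3).

(i) *Let $q=o(n^{1/2})$. Over $\mathcal S_q$, uniform root-$n$ consistency is impossible if $m/m^*\to0$. Under* (C4), *an efficient estimator exists if $m/m^*\to\infty$.*

(ii) *Let $n^\epsilon\le q=o(n^{1/2})$ for some $\epsilon>0$. An efficient estimator over $\mathcal S_q$ exists if and only if $m/q\to\infty$.*

(iii) *An efficient estimator over $\mathcal H_p$ exists if and only if $m/n^{1/(2p)}\to\infty$.*

For sufficiency in (i), note that eventually $m^*\ge q\log2$ and $m\ge2q$, so theorem 1(b) applies. For sufficiency in (ii) and (iii), use theorem 1(a). In (iii), choose $n^{1/(2p)}\ll q\ll m$ and $r=\lceil p\rceil+1$, so that Taylor expansion gives $\epsilon_n=O(q^{-p})$. The converses follow from theorem 2, applied along subsequences.

## 5. Concluding remarks

Under (C1)–(C4), the absence of a partial likelihood costs about $\log\{\log n/\log(2q)\}$ subjects per spline piece. The two proofs give the same explanation. A piece containing $b$ subjects provides exponentially many products of survival indicators, and these can cancel exponentially many orders of bias. Each order gains a power of $q$, and the bias must be brought below $n^{-1/2}$.

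The lower bounds use baselines that depend on the design. They do not apply if the baselines are known to be unrelated to it, although theorem 1 still does. We have not determined the constant at the threshold (1). Nor have we determined the threshold without (C4), for example in a two-arm trial, when $q$ grows more slowly than every power of $n$. The estimator is designed to establish attainability, and we make no claim about its finite-sample performance.

## Appendices

### Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. Parameters $\gamma=(\theta,\Lambda)$ are compared in the norm $|\theta|+\|\Lambda\|_\infty$. By (C1) and (C2), all $K+1$ outcome probabilities are bounded away from zero. Hence $V$ and $\Omega=DV^{-1}D$ have eigenvalues in $[c,C]$.

The class $\mathcal F$ is compact and has uniform-norm $\varepsilon$-entropy at most $C/\varepsilon$. Theorem 2.14.1 of van der Vaart & Wellner (1996) therefore gives the following bound. If $|f_\gamma|\le F$ and $|f_\gamma-f_{\tilde\gamma}|\le F\|\gamma-\tilde\gamma\|$, then
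$$E\sup_\gamma\Big|\sum_{i=1}^m\{f_\gamma(X_i)-Ef_\gamma(X)\}\Big|^2\le CmEF^2. \tag{3}$$
The index may contain two copies of $\gamma$. If it also contains a step function from S2, the bound gains a factor $\log m$. Because the supremum is inside the expectation, (3) covers parameters that depend on the design.

**Lemma 1**

*The matrix $h^*$ is bounded and Lipschitz in $\gamma$, uniformly in $X$. The eigenvalues of $I(\gamma)$ lie in $[c,C]$. For every bounded scalar function $g$,*
$$E\sum_jh_j^*D_jg(U_j)=0,\qquad E\sum_jh_j^*D_jZ'=I(\gamma). \tag{4}$$

*Proof.* By (C3), the quadratic part of the criterion for $\xi$ is equivalent to the squared norm of $L_2[0,1]$. So there is a unique minimizer. Its normal equation is the first identity in (4), and this implies the second.

The normal equation has the form
$$\alpha(u)\xi(u)+\int\mathcal K(u,v)\xi(v)\,dv=y(u),$$
where $\alpha(u)\,du=\sum_jE(\Omega_{jj};U_j\in du)$ and $\mathcal K(u,v)\,du\,dv=\sum_{j\ne l}E(\Omega_{jl};U_j\in du,U_l\in dv)$. By (C3), $\alpha\ge c$, and $\alpha$, $\mathcal K$ and $y$ are bounded and uniformly Lipschitz in $\gamma$.

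For any bounded right-hand side $y$, coercivity gives $\|\xi\|_2\le C\|y\|_\infty$. The equation then gives $\|\xi\|_\infty\le C\|y\|_\infty$. Applying this bound to $\xi^*$, and to the difference of two solutions, proves the claims about $h^*$. Finally,
$$x'I(\gamma)x\ge c\int E\{x'Z-x'\xi^*(u)\}^2du\ge c\operatorname{var}(x'Z).\qquad\square$$

**Lemma 2**

*Suppose $m\to\infty$, and put $\rho_s=|\check\theta-\theta|+\|\check\Lambda_s-\Lambda_s\|_\infty$. Along every admissible sequence, $\check\theta-\theta=O_p(m^{-1/4})$,*
$$(E\rho_s^l)^{1/l}\le C(l/m)^{1/6}\quad\text{for all } l\ge1, \tag{5}$$
*and*
$$\sum_i|\hat h_i-h_i^*|^2=o_p(n),\qquad \hat I-\bar I=o_p(1). \tag{6}$$

*Proof.* By (C1) and (C3), the design-averaged Kullback–Leibler divergence between $(\theta,\Lambda)$ and $(t,\tilde\Lambda)$ lies between constant multiples of $|t-\theta|^2+\|\tilde\Lambda-\Lambda\|_2^2$.

Let $\Delta_s$ be the largest deviation, over candidate parameters, of the average pilot log-likelihood in stratum $s$ from its population value. Split this deviation into two parts. The first is the outcome fluctuation given the design. The second is the design fluctuation, which we maximize over the true parameter as well. By Hoeffding's inequality, both processes are sub-Gaussian for $Cm^{-1/2}$ times the parameter norm. Chaining gives $(E\Delta_s^l)^{1/l}\le C(l/m)^{1/2}$.

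Let $\bar\Delta$ be the average of the $\Delta_s$. Comparing the maximizer with the truth gives $|\check\theta-\theta|^2\le C\bar\Delta$. Comparing $(\check\theta,\check\Lambda_s)$ with $(\check\theta,\Lambda_s)$ gives
$$\|\check\Lambda_s-\Lambda_s\|_2^2\le C(\bar\Delta+\Delta_s).$$
Differences of members of $\mathcal F$ satisfy $\|g\|_\infty\le C\|g\|_2^{2/3}$. This proves the rate for $\check\theta$ and (5).

By lemma 1, the functions $\xi^*_\gamma$ form a compact subset of $L_2$. Their averages over the intervals in S2 therefore converge to them in $L_2$, uniformly in $\gamma$. These averages are feasible in S2 when $C_\xi$ is large.

By (3), the criterion in S2, divided by $m$, converges in mean uniformly to its population version. Coercivity then shows that its minimizer approaches $\xi^*_{\check\theta,\check\Lambda_s}$ in mean square. Lemma 1, (5) and another application of (3) give the first part of (6). The second part follows from the first, the boundedness of $\hat h_i$, (5) and (3). $\square$

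**Lemma 3**

*Under the assumptions of theorem* 1, *consider either run in* S4, *and let $k$ be the order used in it. For fixed $H$, let $\mathcal T_l=\{t\in\delta_l\mathbb Z^d:|t-\theta|\le H\delta_l\}$. If $b\bar\delta\to0$ and $m^{-(k+1)/6}=o(\underline\delta)$, then*
$$\max_l\max_{t\in\mathcal T_l}\frac1{n\delta_l}\Big|\Psi(t)-\sum_ih_i^*(Y_i-S_i)-n\bar I(\theta-t)\Big|\to_p0. \tag{7}$$

*Proof.* We have $b\to\infty$ and $b\le\log n$. For the values of $t$ in question, eventually $t\in\Theta$ and
$$\tau:=|t-\theta|+\epsilon_n\le1/b.$$
Fix a rotation. Condition on the designs, the parameters, the selected auxiliary examinations and the pilot outcomes. There are $n/b$ cells. Let $n_\kappa$ be the number of main examinations in cell $\kappa$.

*Step 1: a working law.* Let $a_\kappa$ be the coefficients of the polynomial interpolating the true baseline at the nodes used in S3. Then $|a_\kappa-a_0|\le C\rho_s$, and $|\Lambda_s-a_\kappa'B|\le C\epsilon_n$ on the cell.

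Let $E^\circ$ denote expectation when the auxiliary outcomes have means $e^{-a_\kappa'w}$. These means differ from the true ones by at most $C\tau$, and a cell uses at most $Cb$ outcomes. Within a cell, the true law therefore has density at most $C$ relative to the working law, and the chi-squared divergence is at most $Cb\tau^2$.

*Step 2: theorem 3 applies.* Given its cell, an auxiliary pair $(Z,\bar U)$ has a density in $[c,C]$ relative to the product of the law of $Z$ and Lebesgue measure. This gives (B1). In case (a), (5) with a large fixed $l$ and a union bound show that $|a_\kappa-a_0|\le J^{-1/2}$ in all cells, with probability tending to one.

In case (b), $(e^{t'Z},\bar U)$ has a bounded density on a fixed rectangle. Let $|\omega|\ge1$. By Remez's inequality, the set of $\bar u$ with $|\omega'B|<\varepsilon$ has measure at most $C\varepsilon^{1/(r-1)}$. For any other $\bar u$ and any angle $\vartheta$, the values of $e^{t'Z}$ that put $\omega'w$ within $\varepsilon^2$ of $\vartheta+2\pi\mathbb Z$ have measure at most $C\varepsilon$. A small fixed $\varepsilon$ thus gives $E\cos(\omega'w-\vartheta)\le1-c$ for all $\vartheta$. This is (B2).

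*Step 3: decomposition.* Put $\tilde S_{ij}=e^{-a_\kappa'w_{ij}}$ and $g_{ij}=\hat h_{ij}\mathcal E_\kappa(0)-h_{ij}^*$. With $\mathcal R_\kappa$ as in theorem 3, put $R_\kappa=\sum_{ij\in\kappa}\hat h_{ij}\mathcal R_\kappa(w_{ij})$. The rotation contributes to $\Psi(t)$ the amount
$$\sum h_{ij}^*(Y_{ij}-S_{ij})+\sum h_{ij}^*(S_{ij}-\tilde S_{ij})+T_1+T_2+T_3, \tag{8}$$
where
$$T_1=\sum g_{ij}(Y_{ij}-S_{ij}),\qquad T_2=\sum g_{ij}(S_{ij}-\tilde S_{ij}),\qquad T_3=\sum_\kappa R_\kappa .$$
Now $S_{ij}-\tilde S_{ij}=D_{ij}Z_i'(\theta-t)+O(|t-\theta|^2+\epsilon_n)$. By (3) and (4), the second sum in (8), added over the rotations, equals
$$n\{\bar I+o_p(1)\}(\theta-t)+O(n\epsilon_n),$$
uniformly in $t$.

*Step 4: second moments.* Define
$$n\,\eta_n(t)^2=\sum E^\circ|g_{ij}|^2+\sum_\kappa E^\circ|R_\kappa|^2+n/b .$$
We show that the maximum $\eta_n$ of $\eta_n(t)$ over $\bigcup_l\mathcal T_l$ is $o_p(1)$.

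Let $\pi_\kappa(t)$ be the quantity $\pi$ of theorem 3 in a usable cell, and $1$ in other cells. By (11),
$$\sum E^\circ|g_{ij}|^2\le C\sum|\hat h_{ij}-h_{ij}^*|^2+C\sum_\kappa n_\kappa\{\pi_\kappa(t)+1/b\}.$$
For small $c_0$, a given cell is usable with probability tending to one. Hence $E\pi_\kappa(t)\to0$ uniformly, where the expectation is over designs and selections.

Changing one subject affects at most $2K$ cells. McDiarmid's inequality and a union bound over the $O(n^{d/2})$ points of $\Theta\cap\underline\delta\mathbb Z^d$ therefore give $\max_t\sum_\kappa\pi_\kappa(t)=o_p(n/b)$. Also $\sum_\kappa n_\kappa^2=O_p(nb)$. By the Cauchy–Schwarz inequality and (6), $\sum E^\circ|g_{ij}|^2=o_p(n)$ uniformly in $t$.

Next put $G_\kappa=\sum_{ij\in\kappa}h_{ij}^*S_{ij}e^{\theta'Z_i}B(U_{ij})'$. In a usable cell we have $n_\kappa\le Cb$ and $b\tau\le1$, so (12) gives
$$E^\circ|R_\kappa|^2\le \frac Cb\Big|\sum_{ij\in\kappa}\hat h_{ij}\tilde S_{ij}w_{ij}'\Big|^2+C\le C\Big\{\frac{|G_\kappa|^2}{b}+\sum_{ij\in\kappa}|\hat h_{ij}-h_{ij}^*|^2+1\Big\}.$$
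In other cells $R_\kappa=0$.

Since $D_j=-S_je^{\theta'Z}\Lambda(U_j)$, (4) shows that $G_\kappa$ has design mean zero for each fixed $\gamma$. Apply (3) with envelope $C$ times the indicator that some examination falls in the cell. This gives $E\sup_\gamma|G_\kappa|^2\le Cb$. Summing over cells proves $\eta_n=o_p(1)$.

*Step 5: the remainders.* Given the auxiliary data, $T_1$ is a centred sum over independent subjects. Its conditional mean is zero and its conditional variance is at most $Cn\eta_n^2$.

Different cells use different auxiliary subjects, so they are independent. The conditional variance of $T_2$ is therefore at most $C(n/b)(b\tau)^2\le Cn\eta_n^2$. That of $T_3$ is at most $Cn\eta_n^2$. The conditional mean of $T_2$ has norm at most $Cn\eta_n\tau$.

By (13) and the chi-squared bound in step 1, the conditional mean of $T_3$ has norm at most
$$Cm\sum_s\frac{(C\rho_s)^{k+1}}{(k+1)!}+Cb^{1/2}\tau\sum_\kappa(E^\circ|R_\kappa|^2)^{1/2}.$$
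The second term is at most $Cn\eta_n\tau$. The first does not involve $t$, and by (5) its expectation is at most $Cnm^{-(k+1)/6}=o(n\underline\delta)$.

Thus the conditional means are $o_p(n\delta_l)$, uniformly in $l$ and $t\in\mathcal T_l$. Each $\mathcal T_l$ has at most $(2H+1)^d$ points. The centred remainders, divided by $n\delta_l$, therefore have a maximum whose conditional second moment is at most
$$C(2H+1)^d\eta_n^2\sum_l(n\delta_l^2)^{-1}\le C(2H+1)^d\eta_n^2=o_p(1).$$
Adding the three rotations proves (7). $\square$

**Proof of theorem 1.** Put $\theta^*=\theta+(n\bar I)^{-1}\sum_ih_i^*(Y_i-S_i)$. Given the designs and parameters, the summands are independent, bounded and centred. By (3), their total variance is $n\{\bar I+o_p(1)\}$. Hence $(n\bar I)^{1/2}(\theta^*-\theta)\to_dN(0,\mathrm{Id})$.

Consider a run that satisfies the hypotheses of lemma 3 and starts within $O_p(\bar\delta)$ of $\theta$. By (6) and (7),
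$$t+(n\hat I)^{-1}\Psi(t)=\theta^*+o_p(\delta_l),$$
uniformly in $l$ and $t\in\mathcal T_l$.

For large $H$, with probability close to one, the first rounded value lies in its set $\mathcal T_l$ and $|\theta^*-\theta|\le H\underline\delta/2$. If the rounded value at level $l\ge1$ lies in $\mathcal T_l$, the distance from the next rounded value to $\theta$ is at most
$$H\underline\delta/2+o_p(\delta_l)+d^{1/2}\delta_{l-1}\le H\delta_{l-1}.$$
By induction, the run returns $\theta^*+o_p(\underline\delta)$.

It remains to check the hypotheses of lemma 3. In the first run, $b\bar\delta\le m^{-1/20}$. In the second, $b\bar\delta\le\max(n^{-1/2}\log n,m^{-1})$. Both tend to zero.

In case (a), $m^{-(k+1)/6}\le1/n$ in both runs. In case (b), $k\to\infty$ in the first run, so $m^{-(k+1)/6}=o(m^{-2})$. In the second run, for large $C_0$ and $n$,
$$k+1\ge e^{cb}\ge6\log n/\log m,$$
so again $m^{-(k+1)/6}\le1/n$.

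Lemma 2 supplies the start of the first run, and the first run supplies the start of the second. Thus $\hat\theta=\theta^*+o_p(n^{-1/2})$, which is (2). The remaining claims follow from (6). $\square$

**Proof of theorem 2.** Let $\psi$ be the cardinal B-spline of order $r$, supported on $[0,r]$. Each of its pieces has degree exactly $r-1$. Therefore
$$\operatorname{Leb}\{u\in[0,r]:|\psi(u)-y|\le\varepsilon\}\le C\varepsilon^{1/(r-1)}\quad\text{for all }y. \tag{9}$$
We use the baselines
$$\Lambda_s(u)=1+u+\rho\sum_{l\ge0}x_{sl}\,\psi(qu-rl),\qquad 0\le x_{sl}\le1.$$
They belong to $\mathcal S_q$ if $\rho\le c/q$. They belong to $\mathcal H_p$ if $r=\lceil p\rceil+1$ and $\rho\le cq^{-p}$, and in that case we are free to choose $q$. Call the support of one bump in one stratum a *block*. The blocks of a stratum cover $[0,1]$ and have disjoint interiors. Write $b=m/q$.

*Part* (i). Take $\rho=c/q$ or $\rho=cq^{-p}$, respectively. Choose $\theta_0,\theta_1\in\Theta_0$ at distance $\delta=2Hn^{-1/2}$.

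*Step 1: matching within a block.* Consider a block with coefficient $x$ and $k\ge1$ examinations, and put $M=2^k$. For a subset $A$ of these examinations, define
$$F_A(\theta,x)=\prod_{ij\in A}S_{ij},\qquad \lambda_A=\sum_{ij\in A}e^{\theta_0'Z_i}\psi(qU_{ij}-rl).$$
Then $F_A(\theta_0,x)=F_A(\theta_0,0)e^{-\rho x\lambda_A}$. Let $g$ be the smaller of $1$ and $\min_{A\ne\tilde A}|\lambda_A-\lambda_{\tilde A}|$. For a small constant $c_1$, call the block *good* if
$$\delta\le M^{-3}(c_1\rho g/M)^{M-1}. \tag{10}$$

Let $\Pi_1$ be uniform on $\{\ell/M:0\le\ell<M\}$. In a good block we construct a probability $\Pi_0$ on the same points such that
$$\int F_A(\theta_0,x)\,d\Pi_0=\int F_A(\theta_1,x)\,d\Pi_1\quad\text{for every }A.$$
Write its masses as $1/M+\beta_\ell$, and put $z_A=e^{-\rho\lambda_A/M}$. The equations become
$$\sum_{\ell=0}^{M-1}\beta_\ell z_A^\ell=y_A:=\frac{\int\{F_A(\theta_1,x)-F_A(\theta_0,x)\}\,d\Pi_1}{F_A(\theta_0,0)}.$$
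Here $|y_A|\le Ck\delta$, and the points $z_A\in(0,1]$ are at least $c\rho g/M$ apart. Lagrange interpolation gives a solution with
$$\sum_\ell|\beta_\ell|\le CMk\delta\,\{CM/(\rho g)\}^{M-1}\le1/M,$$
by (10). The equation for $A=\emptyset$ says that $\sum_\ell\beta_\ell=0$. So $\Pi_0$ is a probability.

*Step 2: combining the blocks.* For $\nu=0,1$, let $P_\nu$ be the law of the data with $\theta=\theta_\nu$ and the following coefficients. They are drawn independently from $\Pi_\nu$ in good blocks, and are zero elsewhere. Both choices are admissible.

Define a hybrid law by drawing the coefficients as under $P_0$, but computing $S_{ij}$ with $\theta_1$ for examinations outside good blocks. For small $\delta$, (C2) keeps all its outcome probabilities bounded away from zero.

Every function of the outcomes is a linear combination of products $\prod_{ij\in A}Y_{ij}$ in which $A$ contains at most one examination of each subject. Given the coefficients, such a product has mean $\prod_{ij\in A}S_{ij}$. Its prior average factors over blocks. By step 1, these averages agree under the hybrid law and $P_1$. The two laws are therefore equal.

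By convexity of the Kullback–Leibler divergence,
$$\mathrm{KL}(P_1,P_0)\le C\delta^2E(n_{\rm bad}),$$
where $n_{\rm bad}$ counts the examinations outside good blocks. It suffices to prove $E(n_{\rm bad})=o(n)$. The total variation distance then tends to zero, and the two-point testing inequality proves (i).

*Step 3: few examinations are bad.* A block with $g<g_0<1$ contains some $j\ge1$ examinations whose terms $e^{\theta_0'Z}\psi$ have a signed sum smaller than $g_0$ in absolute value. For specified examinations and signs, (C3) and (9) bound the probability by $(C/q)^jg_0^{1/(r-1)}$. There are at most $(2Km)^j/j!$ specifications, and at most $n/b$ blocks. Hence the expected number of examinations in blocks with $k\le k_0$ and $g<g_0$ is at most
$$Cnk_0e^{Cb}g_0^{1/(r-1)}.$$

Put $\Gamma=\log n/\log(2q)$. In the spline case, by passing to subsequences, we may assume that $\Gamma\to\infty$ or that $\Gamma$ is bounded.

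First suppose that $\Gamma\to\infty$ in the spline case, so that $b=o(\log\Gamma)$. Take $k_0=\lfloor\frac12\log_2\Gamma\rfloor$ and $g_0=\Gamma^{-(r-1)}$. The last display is then $o(n)$. By Markov's inequality, a given examination lies in a block with $k>k_0$ with probability at most $(K+Cb)/k_0\to0$.

In all remaining blocks $M\le\Gamma^{1/2}$. Minus the logarithm of the right side of (10) is then at most
$$C\Gamma^{1/2}\{\log(2q)+\log\Gamma\}=o(\log n).$$
These blocks are good for large $n$.

If instead $\Gamma$ is bounded, then $b\to0$ and $\rho n^{1/2}\to\infty$. The same two limits hold for $\mathcal H_p$ if we choose $m\ll q\ll n^{1/(2p)}$. Take $k_0=1$ and $g_0=(\rho n^{1/2})^{-1/2}\to0$. Since $q\to\infty$, (C2) puts the examinations of each subject in different blocks. So an examination shares its block with probability at most $Cb\to0$. For $k=1$ and $g\ge g_0$, (10) holds eventually, because $\rho g_0n^{1/2}\to\infty$. This completes the proof of (i).

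*Part* (ii). For $\mathcal H_p$, take $q=\lceil n^{1/(2p)}\rceil$. In both cases $q\to\infty$, $b$ is bounded, and we may take $\rho=cn^{-1/2}$.

Fix $\theta$. Let the superscript $0$ refer to the baseline $1+u$ in every stratum, and let $\chi_{ij}$ be the first coordinate of $h^{*0}_{ij}$. Define an alternative, with superscript $1$, as follows. Set $x_{sl}=1$ if the block contains exactly one examination and that examination has $\chi_{ij}>0$. Set $x_{sl}=0$ otherwise.

Outcome probabilities change by $O(n^{-1/2})$, so the two sequences of laws are mutually contiguous. By lemma 1, $h^*$ and $\bar I$ also change by $O(n^{-1/2})$. If (2) held under both sequences, subtracting the two expansions would give
$$n^{-1/2}\sum_{i,j}\chi_{ij}(S_{ij}^0-S_{ij}^1)\to_p0 .$$
The left side is at least $c\,\Xi$, where
$$\Xi=n^{-1}\sum_{ij\text{ alone in its block}}\max(\chi_{ij},0)\,\psi(qU_{ij}-rl).$$

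We have $E\sum_j\max(\chi_{ij},0)>0$, by (4) with $g=1$, the inequality $D_j<0$ and the positivity of $I$. Given a subject's design, each of its examinations is alone with probability at least $(1-C/q)^m\ge c$. By (9), the factor $\psi$ is below $\varepsilon$ with probability at most $C\varepsilon^{1/(r-1)}$. Hence $\liminf E\Xi>0$. As $\Xi$ is bounded, it cannot tend to zero in probability. This contradiction proves (ii). $\square$

### Appendix B: A general theorem

This appendix constructs the statistics used in S3. It does not rely on appendix A.

Let $w_1,\dots,w_{2J}$ be i.i.d. vectors in $R^r$ with $|w_i|\le A$. Given these vectors, let $Y_1,\dots,Y_{2J}$ be independent Bernoulli variables with means $e^{-a'w_i}\le1$, where $|a|\le A$. A pilot value $a_0$ with $|a_0|\le A$ is given. Write $E_a$ and $\|\cdot\|$ for the expectation and $L_2$-norm given the $w_i$. We use one of the following conditions, with $\lambda>0$.

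* (B1) The smallest eigenvalue of $E(w_1w_1')$ is at least $\lambda$.
* (B2) $|E\exp(\mathrm i\,\omega'w_1)|\le1-\lambda$ whenever $|\omega|\ge1$.

**Theorem 3**

*For large $J$, there are possibly randomized statistics $\mathcal E(v)$, $|v|\le A$, and a function $\pi=\pi(w_1,\dots,w_{2J})\in[0,1]$ with $E\pi\le C/J$, with the following properties. Put $\mathcal R(v)=e^{-a'v}\mathcal E(0)-\mathcal E(v)$. For a random vector $\zeta$ that does not depend on $v$,*
$$\|\mathcal E(0)-1\|^2\le\pi+C/J, \tag{11}$$
$$\|\mathcal R(v)-e^{-a'v}v'\zeta\|\le C/J,\qquad\|\zeta\|\le CJ^{-1/2}, \tag{12}$$
$$|E_a\mathcal R(v)|\le\frac{(C|a-a_0|)^{k+1}}{(k+1)!}. \tag{13}$$
*These bounds hold for every realization of the $w_i$ in each of two versions:*

(a) *under* (B1), *for any fixed $k\ge1$, whenever $|a-a_0|\le J^{-1/2}$;*

(b) *under* (B2), *with $k=\lfloor e^{cJ}\rfloor$, for all $a$ and $a_0$ as above.*

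*The constants depend only on $r$, $A$, $\lambda$ and, in version* (a), *on $k$. The statistics depend only on the data, $a_0$ and these constants.*

*Proof.* Put $\alpha=a-a_0$.

**Version (a).** Form $k$ disjoint groups of size $\lfloor2J/k\rfloor$. Let $\pi=1$ if, in some group, the average of $w_iw_i'$ has an eigenvalue below $\lambda/2$. In that case set $\mathcal E=0$ and $\zeta=0$. Otherwise let $\pi=0$. Chebyshev's inequality gives $E\pi\le C/J$.

Suppose $\pi=0$. In group $l$, let $F_l(a)$ be the average of $w_ie^{-a'w_i}$, and let $\hat F_l$ be the average of $w_iY_i$. The Jacobian $\dot F_l(a_0)$ has a bounded inverse. The vectors
$$\hat\alpha_l=\dot F_l(a_0)^{-1}\{\hat F_l-F_l(a_0)\}$$
are independent and satisfy $\|\hat\alpha_l\|\le CJ^{-1/2}$. Their means $u_l(\alpha)=\alpha+O(|\alpha|^2)$ have bounded derivatives of each fixed order.

Starting with $H_0=1$ and $H_1(u)=-v'u$, choose bounded symmetric $j$-linear forms $H_j$ successively so that
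$$e^{-\alpha'v}=\sum_{j=0}^kH_j\{u_1(\alpha),\dots,u_j(\alpha)\}+O(|\alpha|^{k+1}).$$
This is possible because the $j$th summand has leading term $H_j(\alpha,\dots,\alpha)$, which can cancel any remaining Taylor term of degree $j$. Set
$$\mathcal E(v)=e^{-a_0'v}\sum_{j=0}^kH_j(\hat\alpha_1,\dots,\hat\alpha_j).$$
Then $\mathcal E(0)=1$, and independence gives (13). The terms with $j\ge2$ have norm $O(1/J)$. This gives (12) with $\zeta=\hat\alpha_1-\alpha$.

**Version (b).** *Step 1: thinning.* Pair the subjects, and let $\Delta_g$ be the difference of the two vectors in pair $g$. Choose one member of each pair by a fair coin. Let $\mathcal G$ be the set of pairs whose chosen member has $Y=1$. Let $W$ be the sum of the chosen vectors over $\mathcal G$.

Given $\mathcal G$, the choices in these pairs are independent, with probabilities proportional to $e^{-a'w_i}$. Let $\nu$ be the law of the sum when the probabilities are instead proportional to $e^{-a_0'w_i}$. Then, given $\mathcal G$, the sum $W$ has law $\nu_\alpha$, where
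$$\nu_\beta(dx)=e^{-\beta'x}\nu(dx)/M(\beta),\qquad M(\beta)=\int e^{-\beta'x}\,\nu(dx).$$
Let $\mathcal B=\{\beta:|\beta|\le2A+1\}$. For $\beta\in\mathcal B$, all choice probabilities are bounded away from zero. The characteristic function therefore satisfies
$$|\hat\nu_\beta(\omega)|\le \Phi(\omega):=\exp\Big\{-c_2\sum_{g\in\mathcal G}(1-\cos\omega'\Delta_g)\Big\}.$$

Fix a small $\omega_0>0$, and put $\sigma=e^{-c_3J}$. Call $\mathcal G$ *regular* if $\sum_{g\in\mathcal G}\Delta_g\Delta_g'\ge c_4J\,\mathrm{Id}$ and
$$\int_{|\omega|\ge\omega_0}(1+|\omega|)(1+\sigma|\omega|)^{-r-2}\Phi(\omega)\,d\omega\le\sigma. \tag{14}$$
Enlarging $\mathcal G$ preserves regularity, and each pair enters $\mathcal G$ with probability at least $p_0=e^{-A^2}$. Let $\pi$ be the probability, given the $w_i$, that a set containing each pair independently with probability $p_0$ is irregular. Then $P_a(\mathcal G\text{ irregular})\le\pi$.

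By (B2) and the inequality $1-\cos2x\le4(1-\cos x)$, we have $E(1-\cos\omega'\Delta_g)\ge c$ for $|\omega|\ge\omega_0$. In particular $E(\Delta_g\Delta_g')\ge c\,\mathrm{Id}$. So, for small $c_4$, the independently chosen set violates the first requirement with probability $O(1/J)$.

For this set, $E\Phi(\omega)\le e^{-c_5J}$ on $|\omega|\ge\omega_0$. The integral in (14) then has mean at most $Ce^{-c_5J}\sigma^{-r-1}$. With $c_3=c_5/(r+3)$, Markov's inequality shows that (14) fails with probability at most $C\sigma$. Thus $E\pi\le C/J$.

For irregular $\mathcal G$, set $\mathcal E=0$ and $\zeta=0$. From now on we condition on a regular $\mathcal G$.

*Step 2: a local limit bound.* Let $\mu(\beta)$ and $\Sigma(\beta)$ be the mean and covariance of $\nu_\beta$. On $\mathcal B$ we have $\dot\mu=-\Sigma$, and the eigenvalues of $\Sigma$ lie in $[cJ,CJ]$. So $\mu$ has a $(C/J)$-Lipschitz inverse on $\mathcal D=\mu(\mathcal B)$.

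The set $\mathcal D$ contains a ball of radius $c_6J$ about $\mu(\alpha)$. Indeed, for $x$ in that ball, the convex function $\log M(\beta)+\beta'x$ is larger on the sphere $|\beta-\alpha|=1$ than at $\alpha$. It therefore has an interior minimizer, at which $\mu(\beta)=x$.

Let $\chi$ be a fixed $C^\infty$ probability density supported in the unit ball. Put $\chi_\sigma=\sigma^{-r}\chi(\cdot/\sigma)$ and $f=\nu*\chi_\sigma$. The function
$$f_\beta(x)=e^{-\beta'x}f(x)/M(\beta)$$
is the convolution of $\nu_\beta$ with $e^{-\beta'x}\chi_\sigma(x)$. The Fourier transform of this last function is $1+O(\sigma)$ for $|\omega|\le\omega_0$, and is at most $C(1+\sigma|\omega|)^{-r-2}$ in modulus everywhere.

Let $\phi_\beta$ be the normal density with mean $\mu(\beta)$ and covariance $\Sigma(\beta)$. Expanding the logarithm of each two-point characteristic function gives
$$|\hat\nu_\beta(\omega)-\hat\phi_\beta(\omega)|\le CJ|\omega|^3e^{-cJ|\omega|^2},\qquad|\omega|\le\omega_0 .$$
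Fourier inversion and (14) now yield
$$\sup|f_\beta-\phi_\beta|\le CJ^{-(r+1)/2},\qquad\sup|\nabla f_\beta-\nabla\phi_\beta|\le CJ^{-r/2-1}.$$
Within any fixed distance of $\mu(\beta)$, it follows that $f_\beta\ge cJ^{-r/2}$ and $|\nabla f_\beta|\le CJ^{-r/2-1}$. Hence, for $\beta\in\mathcal B$ and large $J$,
$$|\nabla\log f(x)-\beta|\le C/J\qquad\text{if }|x-\mu(\beta)|\le A+r+1. \tag{15}$$

*Step 3: polynomials on unit cubes.* Partition $R^r$ into half-open unit cubes. Keep the cubes $Q$ that meet the closed $A$-neighbourhood of $\mathcal D$, and put $F_Q=\int_Qf$. By (15), $f/F_Q$ lies in $[c,C]$ on the unit neighbourhood of $Q$.

Couple $\nu$ and $f(x)\,dx$ so that points move by at most $\sigma$. Any point that enters or leaves $Q$ ends within $\sigma$ of its boundary, so such points have total mass at most $C\sigma F_Q$. For a function $g$ that is Lipschitz on $Q$, this gives
$$\Big|\int_Qg\,d\nu-\int_Qgf\,dx\Big|\le C\sigma F_Q\{\sup_Q|g|+\operatorname{Lip}_Q(g)\}.$$

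Let $k=\lfloor\sigma^{-1/(4r+4)}\rfloor$, and write $|\cdot|_Q$ for the norm of $L_2(Q,dx)$. A polynomial $P$ of degree at most $k$ satisfies $\sup_Q|P|\le(k+1)^r|P|_Q$, by its Legendre expansion. It also satisfies $\sup_Q|\nabla P|\le Ck^2\sup_Q|P|$, by Markov's polynomial inequality. For two such polynomials we obtain
$$\Big|\int_QP\tilde P\,d\nu-\int_QP\tilde Pf\,dx\Big|\le C\sigma^{1/2}F_Q|P|_Q|\tilde P|_Q. \tag{16}$$
In particular, $\int_QP^2d\nu$ is comparable to $F_Q|P|_Q^2$, and $\nu(Q)$ is comparable to $F_Q$.

*Step 4: the statistic and its bias.* Put $g_v(x)=f(x-v)1_{\mathcal D}(x-v)$. This function is supported in the retained cubes, and $g_v\le Cf$ by (15). It satisfies the exact identity
$$\int e^{-\alpha'x}g_v(x)\,dx=e^{-\alpha'v}\int e^{-\alpha'x}g_0(x)\,dx. \tag{17}$$
By step 3, each retained cube has a unique polynomial $P_{Q,v}$ of degree at most $k$ such that
$$\int_QP_{Q,v}\,\tilde P\,d\nu=\int_Q\tilde P g_v\,dx\quad\text{for all $\tilde P$ of degree at most }k. \tag{18}$$
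Define
$$\mathcal E(v)=e^{-a_0'v}P_{Q,v}(W)\quad\text{if }W\in Q,$$
and set $\mathcal E(v)=0$ if $W$ lies in no retained cube.

For a constant $y$, take $\tilde P=P_{Q,v}-y$ in (18). Then
$$\int_Q\tilde P^2d\nu=\int_Q\tilde P(g_v-yf)\,dx+y\Big(\int_Q\tilde Pf\,dx-\int_Q\tilde P\,d\nu\Big).$$
By (16), this implies
$$\int_Q(P_{Q,v}-y)^2d\nu\le C\nu(Q)\Big\{\sup_Q|g_v/f-y|^2+\sigma y^2\Big\}. \tag{19}$$
The same bound holds with $\nu_\alpha$ in place of $\nu$, because $e^{-\alpha'x}$ varies by a bounded factor on $Q$.

Expand $e^{-\alpha'x}$ to degree $k$ about a point $x_Q\in Q$. By (18), the Taylor polynomial has the same integral against $P_{Q,v}\,d\nu$ as against $g_v\,dx$. Using (19) with $y=0$ for the remainder, we obtain
$$\Big|\int_Qe^{-\alpha'x}(P_{Q,v}\,d\nu-g_v\,dx)\Big|\le\frac{(C|\alpha|)^{k+1}}{(k+1)!}\,e^{-\alpha'x_Q}\nu(Q).$$
Now $\sum_Qe^{-\alpha'x_Q}\nu(Q)\le CM(\alpha)$. Sum over the cubes, divide by $M(\alpha)$, and compare $v$ with $0$ by means of (17). This proves (13) given $\mathcal G$.

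*Step 5: the variance.* Put $\hat\alpha=\mu^{-1}(W)$ if $W\in\mathcal D$, and $\hat\alpha=0$ otherwise. Hoeffding's inequality for $W$ and step 2 give $E_a|\hat\alpha-\alpha|^4\le C/J^2$.

Consider a cube $Q$ that meets the ball of radius $c_6J/2$ about $\mu(\alpha)$. For large $J$, both $Q$ and $Q-v$ lie in $\mathcal D$. Put $y=\exp\{-\mu^{-1}(x_Q)'v\}$. By (15) and the Lipschitz bound on $\mu^{-1}$, both $g_v(x)/f(x)$ and $\exp\{-\mu^{-1}(x)'v\}$ are within $C/J$ of $y$ on $Q$. Apply (19) with this $y$.

The complement of these cubes has $\nu_\alpha$-probability at most $Ce^{-cJ}$. On the retained cubes in that complement, apply (19) with $y=0$. Together these bounds give
$$E_a\{\mathcal E(v)-e^{-(a_0+\hat\alpha)'v}\}^2\le C/J^2 .$$
With $\zeta=\hat\alpha-\alpha$, a second-order Taylor bound now gives (12). Taking $v=0$ gives $\|\mathcal E(0)-1\|\le C/J$.

Finally, average over $\mathcal G$. Irregular sets contribute at most $\pi$ to (11), and nothing to (12) or (13). $\square$
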